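# Power penalties for multi-marginal martingale optimal transport with regular tails: a sharp threshold and the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the penalisation step of the neural network method for robust pricing with $d$ assets and $T$ maturities. The superhedging inequality is replaced by a power penalty of strength $\gamma$, integrated against a reference measure $\theta$. For product $\theta$, under regularity and separation conditions on the tails which cover Gaussian and lognormal laws, we give an explicit integral test. If it fails, the penalised value is $-\infty$ for every $\gamma$. If it holds, the value converges to the robust price. For the quadratic penalty, lognormal marginals with total variances $\sigma_t^2$, and $\theta$ the product of the marginals, the test is that $\sigma_s^{-2}>\sum_{t>s}\sigma_t^{-2}$ for every asset and every $s$. It fails for Black–Scholes marginals at maturities $1,2,3,4$, and for the three-maturity parameters of Eckstein, Guo, Lim and Obłój. When the test holds and the marginals have a moment of order greater than $Td-1$, the quadratic penalty has error $O(\gamma^{-1/(Td)})$ for Lipschitz payoffs. No reference measure, product or not, gives a better order for all Lipschitz payoffs.

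## 1. Introduction

Robust pricing asks which values of a derivative are compatible with quoted option prices when no model is singled out. The question was taken up by Hobson (1998) and became martingale optimal transport (MOT) in the work of Beiglböck et al. (2013) and Galichon et al. (2014). With several assets, vanilla quotes determine only the law of each asset at each maturity. This leads to the multi-marginal martingale optimal transport (MMOT) problem of Lim (2016).

Eckstein et al. (2021) give two numerical methods for this problem. The one intended for larger instances follows Eckstein and Kupper (2021). Hedges are represented by neural networks, and the superhedging inequality is replaced by a penalty on the shortfall, averaged under a reference measure $\theta$. In practice the penalty is quadratic, and the usual choice of $\theta$ is the product of the marginals. Remark 3.5 of Eckstein et al. (2021) leaves open, already for one asset, under which conditions on $\theta$ the penalised values converge to the robust price.

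We answer this question for power penalties, product reference measures and marginals with regular, separated tails. Theorem 3.1 gives a necessary and sufficient integral test, and the usual choices often fail it. The reason is as follows. A positive martingale which is small at one maturity must, with probability bounded below, remain small at all later ones. Under a product measure this scenario is a coincidence of several rare events. The penalty therefore undercharges for losses on it, and selling suitable knock-out trades drives the objective to $-\infty$.

For lognormal marginals the test is explicit (Corollary 4.1). With the quadratic penalty and the product of the marginals, any two maturities pass it, but $T$ maturities can pass only if the total variance grows by a factor greater than $2^{T-2}$. The three-maturity lognormal parameters of Eckstein et al. (2021) fail it, and the infimum is then $-\infty$ already over networks of width six. The test also says exactly how much the variances of $\theta$ must be inflated to restore convergence.

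The harder half of the theorem is that these trades are the only obstruction. Its proof gives a rate, which is $\gamma^{-1/(Td)}$ for the quadratic penalty, Lipschitz payoffs and marginals with enough moments. Theorem 5.1 shows that no reference measure improves this order. In the worst case over Lipschitz payoffs, accuracy $\varepsilon$ thus requires a penalty parameter of order $\varepsilon^{-Td}$.

The closest earlier result is Theorem 2.2 of Eckstein and Kupper (2021). It gives convergence on the assumption that nearly optimal couplings of finite divergence exist. Their Example 3.6 shows failure when every coupling is singular to $\theta$. Without the martingale constraint the product of the marginals is itself feasible, and sharp rates are known; see Eckstein and Nutz (2024) and Cardoso-Perelló et al. (2026). For two dates, entropic approximations of MOT are studied by De March (2018) and, with a relaxed marginal, by Chen et al. (2026). Nutz and Wiesel (2024) assume that a martingale coupling of finite entropy exists. Mattesini and Wiesel (2026) repair approximate martingale couplings given an exact one with density bounded above and below, which forces the first marginal to have bounded support. We know of no earlier criterion for martingale couplings with an $L^p$ density, and no earlier sharp rate for power penalties in MOT.

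Our proofs borrow several ideas. The knock-out trade is of the kind used in robust hedging of barriers by Brown et al. (2001). Resampling within cells is the block approximation of Carlier et al. (2017), and its use for rates follows Eckstein and Nutz (2024). Contracting martingale kernels, and then restoring the marginal by the inequality of Jourdain and Margheriti (2020), follows Beiglböck et al. (2022).

Section 2 sets up the problem. Section 3 proves the test and the rate, Section 4 works out examples, and Section 5 proves the lower bound.

## 2. The penalised MMOT problem

Fix $T\ge2$ and $d\ge1$, and put $N=Td$. Euclidean spaces carry the $\ell_1$ norm. Let $\check\mu=(\mu_{t,i})$ be probability measures on $\mathbb R$ with finite first moments, increasing in convex order in $t$. Let $\mathcal M(\check\mu)$ be the set of laws of $\mathbb R^d$-valued martingales $(X_1,\dots,X_T)$ with $X_{t,i}\sim\mu_{t,i}$. The robust upper price of a payoff $c$ is
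$$\mathsf P=\sup_{\pi\in\mathcal M(\check\mu)}\int c\,d\pi .$$

Let $\mathcal H$ consist of the functions
$$h(x)=\sum_{t,i}\varphi_{t,i}(x_{t,i})+\sum_{t<T,\,i}h_{t,i}(x_1,\dots,x_t)(x_{t+1,i}-x_{t,i}),$$
with $\varphi_{t,i}\in L^1(\mu_{t,i})$ and $h_{t,i}$ bounded and Borel. The price of $h$ is $\check\mu(h)=\sum_{t,i}\int\varphi_{t,i}\,d\mu_{t,i}$. It equals $\int h\,d\pi$ for every $\pi\in\mathcal M(\check\mu)$.

Fix a penalty exponent $q>1$ and set
$$p=\frac q{q-1},\qquad \kappa=(p-1)(N-1).$$
For a probability measure $\theta$ on $\mathbb R^N$, write $\mathcal E(\pi|\theta)=\int(d\pi/d\theta)^p\,d\theta$, with the value $+\infty$ unless $\pi\ll\theta$. For $\gamma>0$, the penalised problems of Eckstein et al. (2021) with penalty function $(x^+)^q$ are
$$\mathsf D_{\theta,\gamma}=\inf_{h\in\mathcal H}\Big\{\check\mu(h)+\gamma^{q-1}\int\big((c-h)^+\big)^q\,d\theta\Big\},$$
$$\mathsf P_{\theta,\gamma}=\sup_{\pi\in\mathcal M(\check\mu)}\Big\{\int c\,d\pi-\frac{q-1}{q^p\gamma}\,\mathcal E(\pi|\theta)\Big\}.$$
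We write $\mathsf D^m_{\theta,\gamma}$ for the infimum when all $\varphi_{t,i}$ and $h_{t,i}$ are feed-forward networks with $l$ hidden layers of width $m$ and unrestricted weights. The activation is either ReLU, or continuous, nondecreasing, bounded and nonconstant.

We call $c$ *admissible* if it is continuous, belongs to $L^q(\theta)$, and satisfies $|c(x)|\le\sum\psi_{t,i}(x_{t,i})$ for some continuous $\psi_{t,i}\in L^1(\mu_{t,i})$. For such payoffs,
$$\mathsf P_{\theta,\gamma}\le\mathsf D_{\theta,\gamma}\le\mathsf P. \tag{2.1}$$
The first inequality is Young's inequality applied to $(c-h)\,d\pi/d\theta$. For the second, recall that $\mathsf P=\inf\{\check\mu(h):h\in\mathcal H,\ h\ge c\}$ for upper semicontinuous payoffs bounded above (Eckstein et al., 2021, Theorem 2.1), and apply this to $c-\sum\psi_{t,i}$.

We write $a\lesssim b$ for an inequality up to a constant factor, and $a\asymp b$ if also $b\lesssim a$. For a finite measure $\nu$, put $C_\nu(k)=\int(y-k)^+\nu(dy)$. The asset index is dropped whenever one asset is considered.

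**Assumption 2.1.** We have $\theta=\bigotimes_{t,i}\theta_{t,i}$. For each asset, all $\mu_t$ and $\theta_t$ are concentrated on one open interval $J$, where they have positive continuous densities $f_t$ and $g_t$. Their tail functions
$$u_t(x)=\mu_t((-\infty,x])\wedge\mu_t([x,\infty)),\qquad v_t(x)=\theta_t((-\infty,x])\wedge\theta_t([x,\infty))$$
satisfy the following conditions.

- **(A1)** There is a $\frac12$-Lipschitz function $\ell:J\to(0,\infty)$, with $\ell(x)\le\frac12\operatorname{dist}(x,\mathbb R\setminus J)$, such that $u_t\asymp\ell f_t$, $v_t\asymp\ell g_t$ and $u_t\lesssim v_t$ on $J$ for all $t$.
- **(A2)** For all $t$, we have $\int((y-x)^+)^q\,\theta_t(dy)\lesssim\ell(x)^qv_t(x)$ near the right end of $J$. The mirror bound holds near the left end.
- **(A3)** For $t<T$, the function $\Delta_t=C_{\mu_{t+1}}-C_{\mu_t}$ is positive on $J$, and $u_t/u_{t+1}\to0$ at both ends of $J$.

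Here $\ell$ is the distance over which the tails change by a bounded factor. Section 4 checks the assumption for Gaussian, lognormal, beta and power-tailed laws. It does not cover marginals with atoms or with different supports.

We record two consequences. Let $B(x)=[x-\ell(x),x+\ell(x)]\subset J$. On $B(x)$ we have $\ell(x)/2\le\ell\le3\ell(x)/2$, while $|(\log u_t)'|+|(\log v_t)'|\lesssim1/\ell$. Hence
$$\text{each of }\ell,u_t,v_t,f_t,g_t\text{ is comparable on }B(x)\text{ to its value at }x, \tag{2.2}$$
uniformly in $x$. Next,
$$u_t\lesssim u_{t+1}\quad\text{and}\quad\Delta_t\gtrsim\ell\,u_{t+1}\quad\text{on }J. \tag{2.3}$$
On compact subsets this follows from continuity and positivity. Near the right end it follows from (A3), (2.2) and $\Delta_t(k)=\int_k^\infty(u_{t+1}-u_t)\,dx$. The left end is symmetric, by put–call parity.

## 3. Convergence of the penalised problems

For each asset and each $s<T$, define
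$$I_s=\int_J\Big(\frac{u_s}{v_sv_{s+1}\cdots v_T}\Big)^{p-1}d\mu_s,\qquad S_s=\frac{u_s^{\,p}}{(v_sv_{s+1}\cdots v_T)^{p-1}}.$$
By (A1), $I_s\asymp\int_JS_s\,dx/\ell$. For the quadratic penalty and the product of the marginals, $I_s=\int(u_{s+1}\cdots u_T)^{-1}d\mu_s$.

**Theorem 3.1.** *Let Assumption 2.1 hold and let $c$ be admissible.*

(i) *Suppose $I_s=\infty$ for some asset and some $s$. Then no element of $\mathcal M(\check\mu)$ has a density in $L^p(\theta)$, and*
$$\mathsf P_{\theta,\gamma}=\mathsf D_{\theta,\gamma}=-\infty\quad\text{for every }\gamma>0.$$
*If $S_s$ is unbounded, then also $\mathsf D^m_{\theta,\gamma}=-\infty$ for every $\gamma>0$, $l\ge2$ and $m\ge2T$.*

(ii) *Suppose $I_s<\infty$ for all assets and all $s$. Then $\mathsf P_{\theta,\gamma}$ and $\mathsf D_{\theta,\gamma}$ converge to $\mathsf P$ as $\gamma\to\infty$. If moreover $c$ is Lipschitz and the marginals have a finite moment of some order $r>\max(1,\kappa)$, then there is a constant $C$ with*
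$$0\le\mathsf P-\mathsf D_{\theta,\gamma}\le\mathsf P-\mathsf P_{\theta,\gamma}\le C\gamma^{-1/(1+\kappa)},\qquad\gamma\ge1.$$
*For $q=2$ the exponent is $1/(Td)$.*

**Remark 3.2.** The proof of (i) does not use (A3). If $q\le2$ and $\theta$ is the product of the marginals, the separation condition $u_t/u_{t+1}\to0$ can be dropped from the theorem altogether. Indeed, $I_t<\infty$ then makes $1/u_{t+1}$ integrable under $\mu_t$. So $u_t(x)/u_{t+1}(x)\le\int_{(x,\infty)}u_{t+1}^{-1}\,d\mu_t\to0$ at the right end, and likewise at the left end.

### 3.1. The dual problem: knock-out trades

*Proof of Theorem 3.1(i).* Fix the asset and $s$. By symmetry, assume that $I_s$ diverges at the right end of $J$. Put $\bar v=v_s\cdots v_T$. For $k$ near that end, let $E_k=(k+\ell(k)/2,\,k+\ell(k))$ and
$$h^k(x)=\mathbf 1_{E_k}(x_s)\Big(\frac12+\frac1{\ell(k)}\sum_{t=s}^{T-1}\mathbf 1_{\{x_s,\dots,x_t>k\}}(x_{t+1}-x_t)\Big).$$
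This element of $\mathcal H$ combines a digital option with a stock position which is closed once the price is at or below $k$. By (A1) and (2.2),
$$\check\mu(h^k)=\tfrac12\mu_s(E_k)\gtrsim u_s(k). \tag{3.1}$$

Let $t^*$ be the first $t>s$ with $x_t\le k$, or $T$ if there is none. For $x_s\in E_k$,
$$\ell(k)h^k(x)=\ell(k)/2+x_{t^*}-x_s\le x_{t^*}-k.$$
Thus $\ell(k)(h^k)^+\le\mathbf 1_{\{x_s,\dots,x_{T-1}>k\}}(x_T-k)^+$. Since $\theta$ is a product, (A2) gives
$$\int\big((h^k)^+\big)^q\,d\theta\lesssim\bar v(k). \tag{3.2}$$

Take $k_1$ near the right end and set $k_{j+1}=k_j+\ell(k_j)$. As $\ell$ is continuous and positive, $k_j$ tends to that end. By (2.2), divergence of $I_s$ there means that $\Sigma_n=\sum_{j\le n}S_s(k_j)\to\infty$. Let
$$h=\sum_{j\le n}\Big(\frac{u_s(k_j)}{\bar v(k_j)}\Big)^{p-1}h^{k_j}.$$
The summands are nonzero on disjoint sets, and $(p-1)q=p$. So (3.1) and (3.2) give $\check\mu(h)\ge c_1\Sigma_n$ and $\int(h^+)^qd\theta\le c_2\Sigma_n$, with positive constants independent of $n$. Testing with $-\varepsilon h$ yields
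$$\mathsf D_{\theta,\gamma}\le-c_1\varepsilon\Sigma_n+(2\gamma)^{q-1}\Big(\int|c|^qd\theta+c_2\varepsilon^q\Sigma_n\Big).$$
Fix $\varepsilon>0$ with $(2\gamma)^{q-1}c_2\varepsilon^{q-1}\le c_1/2$ and let $n\to\infty$. We obtain $\mathsf D_{\theta,\gamma}=-\infty$. By (2.1), $\mathsf P_{\theta,\gamma}=-\infty$, so $\mathcal E(\pi|\theta)=\infty$ throughout $\mathcal M(\check\mu)$.

If $S_s$ is unbounded, say at the right end, the same estimate with a single summand shows that multiples of the individual $h^k$ make the objective arbitrarily negative. Each coefficient function of $h^k$ is a multiple of the indicator of an intersection $\{L_1>0,\dots,L_j>0\}$, where $j\le T$ and the $L_a$ are affine.

Normalise a bounded activation $\psi$ to have limits $0$ and $1$. As $R\to\infty$, the two-layer network
$$\psi\Big(R\Big(\sum_{a\le j}\psi(RL_a)-j+\tfrac12\Big)\Big)$$
converges boundedly to this indicator off the hyperplanes $\{L_a=0\}$. Further layers $y\mapsto\psi(R(y-\frac12))$ preserve the limit. For ReLU, use the two units $y^+-(y-1)^+$ in place of $\psi$. The hyperplanes are null for the measures involved, and $\theta$ has a finite $q$th moment by (A2). The objective therefore converges by dominated convergence, and $\mathsf D^m_{\theta,\gamma}=-\infty$. ∎

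### 3.2. The primal problem: martingales with a controlled density

Fix $b\in(0,1)$ with $(1-b)\kappa<1$, and define
$$\varepsilon_n=\sum_{t,i}\int\min\big(u_{t,i},\,u_{t,i}^{1-b}/n\big)\,dx.$$
The functions $u_{t,i}$ are integrable, so $\varepsilon_n\to0$. Part (ii) of the theorem rests on the following approximation.

**Proposition 3.3.** *Let Assumption 2.1 hold and let all $I_s$ be finite. There are $C$ and $n_0$ such that, for every $\pi\in\mathcal M(\check\mu)$ and $n\ge n_0$, some $\pi_n\in\mathcal M(\check\mu)$ satisfies*
$$\mathcal W_1(\pi,\pi_n)\le C\varepsilon_n,\qquad\mathcal E(\pi_n|\theta)\le Cn^\kappa.$$

We prepare its proof with a partition, a lemma on truncations and a one-period construction.

Let $n>M\ge2$ be integers; $M$ will be fixed later, independently of $n$. Put
$$\tau_j=\tfrac12(j/n)^{1/b}\quad(M\le j\le n),\qquad\tau=\tau_M.$$
For each marginal, with tail function $u$, the points where $u$ takes one of the values $\tau_j$ cut $J$ into finitely many *cells*. The *inner* cells fill the compact interval $K=\{u\ge\tau\}$. The two *outer* cells have mass $\tau$ each.

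Write $\delta=(\tau/u)^b\le1$ on $K$. Since $\tau_{j+1}-\tau_j\asymp\tau_j/j$, the mass $w(x)$ of the inner cell containing $x$ satisfies
$$w(x)\asymp\frac{\delta(x)u(x)}M\asymp\frac{u(x)^{1-b}}n, \tag{3.3}$$
with constants depending only on $b$. As $\tau^b\le M/n$, we also have
$$\int_K\delta u\,dx+\int_{J\setminus K}u\,dx\le M\varepsilon_n. \tag{3.4}$$

Let $\nu'$ be a measure dominated by the marginal and charging every cell, and let $z_Q$ be its barycentre on the cell $Q$. Then
$$\sum_Q\int_Q|y-z_Q|\,\nu'(dy)\lesssim M\varepsilon_n. \tag{3.5}$$
Indeed, an inner cell contributes at most $\int_Qw\,dx$. An outer cell contributes at most $2\int_Q\operatorname{dist}(y,K)\,\nu'(dy)\le2\int_Qu\,dx$.

Given a $\sigma$-field $\mathcal G$ and an integrable random variable $V$, set
$$\Gamma_k(V|\mathcal G)=\mathbb E\Big[\mathbb E[(V-k)^+|\mathcal G]\wedge\mathbb E[(k-V)^+|\mathcal G]\Big]=\mathbb E(V-k)^+-\mathbb E\big(\mathbb E[V|\mathcal G]-k\big)^+.$$
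This is the calendar spread at strike $k$ generated by the step from $\mathbb E[V|\mathcal G]$ to $V$. By a *truncation* of $V$ we mean an integrable variable equal to $V\vee a$ on an event of $\mathcal G$ and to $V\wedge a$ on its complement, where $a$ is $\mathcal G$-measurable and may be infinite.

**Lemma 3.4.** (i) *Truncation does not increase $\Gamma_k(\cdot|\mathcal G)$, for any $k$.*

(ii) *For each integrable $\mathcal G$-measurable $\xi$, there is a truncation $W$ of $V$, lying between $V$ and $\xi$, with*
$$\mathbb E[W|\mathcal G]=\xi,\qquad\mathbb E|W-V|=\mathbb E\big|\xi-\mathbb E[V|\mathcal G]\big|.$$

*Proof.* (i) Consider $V\vee a$. On $\{a\le k\}$ the conditional call is unchanged and the conditional put does not increase. On $\{a>k\}$ the put vanishes. The case of $V\wedge a$ is symmetric.

(ii) Use a regular conditional law of $V$. The map $a\mapsto\mathbb E[V\vee a|\mathcal G]$ is continuous and nondecreasing. It tends to $\mathbb E[V|\mathcal G]$ at $-\infty$ and is at least $\xi$ at $a=\xi$. On $\{\xi>\mathbb E[V|\mathcal G]\}$, let $a\le\xi$ be the least point where it equals $\xi$, and put $W=V\vee a$. Argue symmetrically on $\{\xi<\mathbb E[V|\mathcal G]\}$, and put $W=V$ otherwise. On each of these events $W-V$ has one sign, which gives the last identity. ∎

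We also use the main inequality of Jourdain and Margheriti (2020). *If $\alpha\preceq_{cx}\eta$ are probability measures on $\mathbb R$ with finite first moments, then some martingale coupling $\chi$ of them satisfies $\int|x-y|\,d\chi\le2\mathcal W_1(\alpha,\eta)$.* By scaling, this holds for finite measures of equal mass.

In the next proposition, fix an asset and $t<T$. Write $\mu=\mu_t$, $\nu=\mu_{t+1}$ and $\Delta=\Delta_t$. The symbols $u,f,K,\delta$ and the cells refer to $\nu$.

**Proposition 3.5.** *Let Assumption 2.1 hold. For every sufficiently large $M$ there are $n_0$ and $C$ with the following property for $n\ge n_0$. Let $X$ and $\tilde X$ have law $\mu$ and be measurable for a $\sigma$-field $\mathcal F$. Let $Y\sim\nu$ satisfy $\mathbb E[Y|\mathcal F]=X$. Using independent auxiliary variables, one can construct $\tilde Y\sim\nu$ with*
$$\mathbb E[\tilde Y|\mathcal F]=\tilde X,\qquad\mathbb E|\tilde Y-Y|\le3\,\mathbb E|\tilde X-X|+C\varepsilon_n.$$
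*The last draw of the construction uses a new independent variable and has the following form.*

- *If $\tilde X\notin K$, then $\tilde Y$ is drawn uniformly from $B(\tilde X)$.*
- *If $\tilde X\in K$, a cell $Q$ has been selected, and $\tilde Y$ is drawn from a law $\nu_Q\le2\nu|_Q/\nu(Q)$.*

*Proof.* Until $M$ is chosen in Step 4, all constants are independent of $M$ and $n$.

*Step 1: a random barrier creates slack.* For $z\in J$, let $V^z=Y\wedge z$ on $\{X\le z\}$ and $V^z=Y\vee z$ on $\{X>z\}$. Then $\mathbb E|V^z-Y|=\Delta(z)$, and Lemma 3.4 gives $\Gamma_k(V^z|\mathcal F)\le\Delta(k)$ for all $k$.

If $z\le k$, then $(V^z-k)^+=0$ on $\{X\le z\}$ and $(k-V^z)^+\le k-z$ on $\{X>z\}$. Hence
$$\Gamma_k(V^z|\mathcal F)\le(k-z)\,\mu((z,\infty)).$$
Let $\bar y$ be the median of $\nu$. For $k\ge\bar y$ and $z\in B(k)$, (2.2) and (2.3) give $\mu((z,\infty))\lesssim u(k)\lesssim\Delta(k)/\ell(k)$. So there is a constant $\lambda\in(0,1]$ with
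$$\Gamma_k(V^z|\mathcal F)\le\Delta(k)/2\qquad\text{for }k\ge\bar y,\ z\in[k-\lambda\ell(k),k].$$
The same holds for $k\le\bar y$ and $z\in[k,k+\lambda\ell(k)]$. The maps $x\mapsto x\pm\ell(x)$ are increasing, so these windows lie in $K$ whenever $k\in K$ and $n$ is large enough that $B(\bar y)\subset K$.

Draw an independent barrier $\zeta$ with density $\frac b2\delta f/u$ on $K$. This density has total mass $b\tau^b\int_\tau^{1/2}s^{-1-b}ds\le1$. With the remaining probability no barrier is drawn. Put $V=V^\zeta$, or $V=Y$ if there is no barrier, and let $\mathcal G=\mathcal F\vee\sigma(\zeta)$.

By (A1) and (2.2), $\zeta$ falls in the window of $k\in K$ with probability $\gtrsim\delta(k)$. Together with (2.3), this gives a constant $c_0>0$ such that
$$\Gamma_k(V|\mathcal G)\le\Delta(k)-c_0\,\delta(k)\ell(k)u(k),\qquad k\in K. \tag{3.6}$$

For $z,y\ge\bar y$ we have $\Delta(z)\le\int_z^\infty u\,dx$ and $\mathbb P(\bar y\le\zeta\le y)\le\min\{1,(\tau/u(y))^b\}$. The mirror bounds hold to the left of $\bar y$. Fubini's theorem and (3.4) therefore give $\mathbb E|V-Y|\le M\varepsilon_n$.

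*Step 2: moving the conditional mean.* Let $\bar V$ be the projection of $V$ onto $K$, which is obtained by two truncations. Then
$$\mathbb E|\bar V-Y|\le\mathbb E|V-Y|+\mathbb E\operatorname{dist}(Y,K)\le2M\varepsilon_n.$$
Apply Lemma 3.4(ii) to $\bar V$ with $\xi=\tilde X$, and call the result $W$. Since $\mathbb E[Y|\mathcal G]=X$,
$$\mathbb E|W-Y|\le\mathbb E|\tilde X-X|+4M\varepsilon_n. \tag{3.7}$$
The bound (3.6) passes to $W$ by Lemma 3.4(i). Since $\mathbb E[W|\mathcal G]=\tilde X$ has law $\mu$, it becomes
$$\mathbb E(W-k)^+\le C_\nu(k)-c_0\,\delta(k)\ell(k)u(k),\qquad k\in K. \tag{3.8}$$

Let $A=\{\tilde X\in K\}$. On $A$ we have $W\in K$. On $A^c$, the variable $W$ lies on a $\mathcal G$-measurable side of its conditional mean $\tilde X$, so $W=\tilde X$.

*Step 3: local moves in the tails.* On $A^c$, draw $\tilde Y$ uniformly from $B(\tilde X)$. Let $\nu^{\rm out}=\mathbb P(\tilde Y\in\cdot\,,A^c)$. For $y\in J$, put $F_y=\{x\in J\setminus K:y\in B(x)\}$.

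If $F_y$ is nonempty, then $u(y)\lesssim\tau$ by (2.2). Hence, by (A3),
$$o_n:=\sup\{u_t(y)/u(y):F_y\ne\emptyset\}\to0\quad\text{as }n\to\infty\text{ with }M\text{ fixed}.$$
Points $x\in F_y$ satisfy $|x-y|\le\ell(x)\le2\ell(y)$ and $f_t(x)\asymp f_t(y)$. Thus $\mu(F_y)\lesssim o_nu(y)$, and the density of $\nu^{\rm out}$ satisfies
$$\int_{F_y}\frac{\mu(dx)}{2\ell(x)}\lesssim o_nf(y).$$
For large $n$, the measure $\nu'=\nu-\nu^{\rm out}$ therefore lies between $\nu/2$ and $\nu$.

The payoff $(\cdot-k)^+$ is affine on $B(x)$ unless $k\in B(x)$. Moreover $\delta(k)\gtrsim1$ if $k\in K$ and $F_k\ne\emptyset$. Consequently
$$C_{\nu^{\rm out}}(k)-\mathbb E[(W-k)^+;A^c]\le\int_{F_k}\ell\,d\mu\lesssim o_n\,\delta(k)\ell(k)u(k),\qquad k\in K. \tag{3.9}$$
By (A1), (2.3) and (3.4), we also have
$$\mathbb E[|\tilde Y-W|;A^c]\le\int_{J\setminus K}\ell f_t\,dx\lesssim M\varepsilon_n. \tag{3.10}$$

*Step 4: filling the cells.* Put $\nu_Q=\nu'|_Q/\nu'(Q)$, let $z_Q$ be its barycentre, and let $\eta$ be the measure with mass $\nu'(Q)$ at each $z_Q$. Let $\alpha=\mathbb P(W\in\cdot\,,A)$. Both $\alpha$ and $\eta$ have mass $\mathbb P(A)$ and first moment $\mathbb E[\tilde X;A]$. We claim that $\alpha\preceq_{cx}\eta$.

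Let $k$ belong to the closure of an inner cell $Q$. By (3.3), $\nu(Q)\lesssim u(k)/M$, whereas each half of $B(k)$ has $\nu$-mass $\gtrsim u(k)$. For large $M$ it follows that $Q\subset B(k)$. The payoff $(\cdot-k)^+$ is affine on every other cell, so
$$C_{\nu'}(k)-C_\eta(k)\le2\ell(k)\nu(Q)\lesssim\delta(k)\ell(k)u(k)/M.$$
Combining this with (3.8) and (3.9), we find a constant $c_3$ such that
$$C_\alpha(k)\le C_\eta(k)-\big(c_0-c_3o_n-c_3/M\big)\,\delta(k)\ell(k)u(k),\qquad k\in K.$$
Choose first $M$, and then $n_0$, so large that the bracket is nonnegative. To the right of $K$ we have $C_\alpha=0$. To the left of $K$ we have $C_\alpha(k)=\int(y-k)\,\eta(dy)\le C_\eta(k)$. This proves the claim.

On $A$, move from $W$ to one of the points $z_Q$ by the Jourdain–Margheriti kernel from $\alpha$ to $\eta$. Then draw $\tilde Y$ from $\nu_Q$. The law of $\tilde Y$ is $\nu'+\nu^{\rm out}=\nu$. Every move after $W$ preserves the conditional mean, so $\mathbb E[\tilde Y|\mathcal F]=\tilde X$.

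Finally, $\mathcal W_1$ on the line depends only on the difference of the two measures. Hence
$$\mathcal W_1(\alpha,\nu')=\mathcal W_1(\alpha+\nu^{\rm out},\nu)\le\mathbb E|W-Y|+\mathbb E[|\tilde Y-W|;A^c].$$
The estimate (3.5) bounds both $\mathcal W_1(\nu',\eta)$ and the cost of the last draw on $A$. With (3.10), we obtain $\mathbb E|\tilde Y-W|\le2\,\mathbb E|W-Y|+C\varepsilon_n$. Now (3.7) completes the proof. ∎

*Proof of Proposition 3.3.* Fix one $M$ which works for all assets and dates. Constants may now depend on $M$, but not on $n$ or $\pi$. By (A3), we may take $n$ so large that $K_{t,i}\subset K_{t+1,i}$.

*Step 1: construction.* Let $X\sim\pi$. Independently for each $i$, draw $\tilde X_{1,i}$ from $\mu_{1,i}$ conditioned on the cell containing $X_{1,i}$. Then $\tilde X_{1,i}\sim\mu_{1,i}$, and $\mathbb E|\tilde X_1-X_1|\lesssim\varepsilon_n$ by (3.5).

Let $\mathcal F_t$ be generated by $X_1,\dots,X_t$ and the auxiliary variables used up to date $t$. All auxiliary variables are independent of each other and of $X$, so $X$ is a martingale in this filtration. Given $\tilde X_t$, apply Proposition 3.5 to each asset, with $\mathcal F=\mathcal F_t$ and $Y=X_{t+1,i}$, to define $\tilde X_{t+1}$.

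The process $\tilde X$ is an $(\mathcal F_t)$-martingale with the prescribed marginals. Its law $\pi_n$ thus belongs to $\mathcal M(\check\mu)$, and induction on $t$ gives $\mathcal W_1(\pi,\pi_n)\lesssim\varepsilon_n$.

*Step 2: a pointwise bound on the density.* Put $\omega_{t,i}=(u_{t,i}\vee\tau)^{1-b}/n$. This function is comparable to the mass of the cell containing its argument, and $\omega_{t,i}\gtrsim\tau$.

Call a coordinate $(t,i)$ of a path $x$ *local* if $t\ge2$ and $x_{t-1,i}\notin K_{t,i}$. Call it *fresh* otherwise. Let $t\ge2$, and condition on everything preceding the last draws at date $t$. The variables $\tilde X_{t,i}$ are then independent. By (A1) and (2.2), their densities with respect to $\theta_{t,i}$ are bounded by constant multiples of
$$\frac{u_{t,i}}{v_{t,i}\,\omega_{t,i}}\quad\text{(fresh)},\qquad\frac{\mathbf 1_{B(\tilde X_{t-1,i})}}{v_{t,i}}\quad\text{(local)}.$$
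These bounds depend on the conditioning only through $\tilde X_{t-1}$. Their product therefore also bounds the density of $\tilde X_t$ given $\tilde X_1,\dots,\tilde X_{t-1}$.

At date $1$, the probability of a product of cells is at most the mass of its first factor. This cancels the factor $1/\omega_{1,1}$. Evaluating each function at its own coordinate, we get, $\pi_n$-almost surely,
$$\frac{d\pi_n}{d\theta}\lesssim\prod_{(t,i)\ne(1,1)}\frac1{\omega_{t,i}}\ \prod_{\rm fresh}\frac{u_{t,i}}{v_{t,i}}\ \prod_{\rm local}\frac{\omega_{t,i}}{v_{t,i}}. \tag{3.11}$$

For each asset, split the dates into runs, each consisting of a fresh date $s$ and the local dates $s+1,\dots,s+j$ which follow it. At a local date $t$, (2.2) gives $\omega_t(x_t)\lesssim\tau$ and, after iteration, $v_t(x_t)\asymp v_t(x_s)$. If $j\ge1$, then $x_s\notin K_{s+1}$ and hence $x_s\notin K_s$. The contribution of the run to the last two products in (3.11) is therefore $\lesssim H_s(x_s)$, where
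$$H_s=1+\mathbf 1_{J\setminus K_s}\sum_{j=1}^{T-s}\frac{u_s}{v_s}\prod_{t=s+1}^{s+j}\frac\tau{v_t}.$$

We claim that
$$\int_{J\setminus K_s}H_s^{p-1}\,d\mu_s\lesssim\tau. \tag{3.12}$$
It suffices to treat the summands separately. The constant contributes $2\tau$. If $j(p-1)\ge1$, the $j$th term contributes at most $\tau^{j(p-1)}I_s\lesssim\tau$; this is the only use of the integral test. If $j(p-1)<1$, use $v_t\gtrsim u_s$ for $t\ge s$. Since $u_s$ is uniform on $(0,\frac12)$ under $\mu_s$, the contribution is $\lesssim\int_0^\tau(\tau/y)^{j(p-1)}dy\lesssim\tau$.

*Step 3: integration.* We have
$$\mathcal E(\pi_n|\theta)=\mathbb E\Big[\Big(\frac{d\pi_n}{d\theta}(\tilde X)\Big)^{p-1}\Big]\lesssim\mathbb E[\Omega G],$$
where
$$\Omega=\max_{t,i}\omega_{t,i}(\tilde X_{t,i})^{-\kappa},\qquad G=\prod_{\rm fresh}H_{t,i}(\tilde X_{t,i})^{p-1}.$$
Let $O_{t,i}$ be the event that $(t,i)$ is fresh and its selected cell is outer, and let $O=\bigcup O_{t,i}$. Off $O$ we have $G=1$. Since $(1-b)\kappa<1$,
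$$\mathbb E[\Omega G;O^c]\lesssim n^\kappa\int_0^{1/2}y^{-(1-b)\kappa}dy\lesssim n^\kappa.$$

For the rest, perform the last draws in lexicographic order. The event $O_{t,i}$ is decided before the last draw at $(t,i)$, and it has probability at most $\mathbb P(\tilde X_{t,i}\notin K_{t,i})=2\tau$. Off this event, the coordinate contributes the factor $1$ to $G$. On it, the draw has density at most $2/\tau$ with respect to $\mu_{t,i}$. By (3.12), each factor of $G$ thus has bounded conditional mean, given everything preceding its draw.

Decompose $O$ according to the first $O_{t,i}$ which occurs, and integrate the remaining factors backwards. This gives $\mathbb E[G;O]\lesssim\tau$. As $\Omega\lesssim\tau^{-\kappa}$ and $n\asymp\tau^{-b}$,
$$\mathbb E[\Omega G;O]\lesssim\tau^{1-\kappa}\asymp n^\kappa\,\tau^{1-(1-b)\kappa}\le n^\kappa.\qquad\blacksquare$$

*Proof of Theorem 3.1(ii).* Let $\pi\in\mathcal M(\check\mu)$ and take $\pi_n$ from Proposition 3.3. For each $n\ge n_0$,
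$$\liminf_{\gamma\to\infty}\mathsf P_{\theta,\gamma}\ge\int c\,d\pi_n.$$
The measures $\pi_n$ converge weakly to $\pi$ and have the same marginals, so $c$ is uniformly integrable under them. Hence $\int c\,d\pi_n\to\int c\,d\pi$. Since $\pi$ is arbitrary, (2.1) gives convergence of both values.

Under the moment condition, choose $b$ with $1/r<1-b<\min(1,1/\kappa)$. Markov's inequality makes $u_{t,i}^{1-b}$ integrable, so $\varepsilon_n\lesssim1/n$. For Lipschitz $c$ this gives
$$\mathsf P-\mathsf P_{\theta,\gamma}\lesssim\frac1n+\frac{n^\kappa}\gamma.$$
Take $n=\max\{n_0,\lceil\gamma^{1/(1+\kappa)}\rceil\}$. ∎

## 4. Examples

The test is applied to each asset separately, so we describe one asset at a time.

Given (A1), condition (A2) holds at the right end of $J$ whenever $\limsup\ell'\le0$ there. To see this, fix $a>0$ with $g_t/v_t\ge a/\ell$, and take $0<\varepsilon<a/q$. For $y\ge x$ near that end, $\ell(y)\le\ell(x)+\varepsilon(y-x)$. Hence
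$$v_t(y)\le v_t(x)\big(1+\varepsilon(y-x)/\ell(x)\big)^{-a/\varepsilon}.$$
Integrating against $q(y-x)^{q-1}dy$ gives (A2). At the left end it likewise suffices that $\liminf\ell'\ge0$.

### 4.1. Lognormal and Gaussian marginals

**Corollary 4.1.** *Let $Z$ be standard normal. Let $\mu_t$ and $\theta_t$ be the laws of $\exp(\sigma_tZ-\sigma_t^2/2)$ and $\exp(\varsigma_tZ-\varsigma_t^2/2)$, where $0<\sigma_1<\dots<\sigma_T$ and $\varsigma_t\ge\sigma_t$. Then Assumption 2.1 holds, and $I_s<\infty$ if and only if*
$$\sum_{t=s}^T\frac{\sigma_s^2}{\varsigma_t^2}<q. \tag{4.1}$$
*If the sum exceeds $q$, then $S_s$ is unbounded. The same statements hold for the laws of $\sigma_tZ$ and $\varsigma_tZ$.*

*Proof.* In the lognormal case, put $z=\log x$ and $\ell(x)=x/(4(1+|z|))$. The Gaussian tail estimate gives
$$u_t(x)\asymp\ell(x)f_t(x)\asymp\frac1{1+|z|}\exp\Big(-\frac z2-\frac{z^2}{2\sigma_t^2}\Big),$$
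and likewise for $v_t$. This proves (A1) and the separation in (A3). Call prices increase strictly with volatility, which gives the rest of (A3). Condition (A2) follows from the observation above.

With $e=(p-1)(T-s)-1$, we have
$$S_s(x)\asymp\big((1+|z|)\exp(z/2)\big)^{e}\exp\Big(\frac{(p-1)z^2}{2}\Big(\sum_{t=s}^T\frac1{\varsigma_t^2}-\frac q{\sigma_s^2}\Big)\Big),$$
and $I_s\asymp\int_{\mathbb R}S_s\,(1+|z|)\,dz$. This settles both strict inequalities. At equality, the integral diverges at $+\infty$ if $e\ge0$ and at $-\infty$ if $e<0$.

In the Gaussian case, take $z=x$ and $\ell=1/(2(1+|x|))$, and omit the factors $\exp(\pm z/2)$. At equality the integrand is comparable to $(1+|z|)^{e+1}\ge1$. ∎

All moments are finite here, so the rate in Theorem 3.1 applies to Lipschitz payoffs whenever (4.1) holds for every asset and every $s$.

For the quadratic penalty and the product of the marginals, the condition is
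$$\frac1{\sigma_s^2}>\frac1{\sigma_{s+1}^2}+\dots+\frac1{\sigma_T^2}\qquad\text{for all }s<T. \tag{4.2}$$
It always holds for $T=2$, so the obstruction cannot be seen from pairs of maturities. In general it makes the sums $\sum_{t\ge s}\sigma_t^{-2}$ more than double each time $s$ decreases by one. It therefore forces $\sigma_T^2>2^{T-2}\sigma_1^2$.

**Example 4.2 (constant volatility).** Let $\sigma_t^2=\sigma^2t$ and $\varsigma_t=\sigma_t$. Then (4.2) holds for $T\le3$. It fails for every $T\ge4$, since $\frac12+\frac13+\frac14>1$. Raising the power only postpones the failure: taking $s=\lceil T/2\rceil$ shows that (4.1) fails whenever $T\ge4q$.

**Example 4.3.** In Section 4.2 of Eckstein et al. (2021), the first asset has $(\sigma_1,\sigma_2,\sigma_3)=(0.1,0.11,0.2)$. Here
$$\sigma_1^{-2}=100<107.6<\sigma_2^{-2}+\sigma_3^{-2}.$$
Take the quadratic penalty, and let $\theta$ be the product of the marginals. This is the choice reported in their Section 4.3; their Section 4.2 does not state $\theta$. Then $\mathsf D^m_{\theta,\gamma}=-\infty$ for every $\gamma$, every $l\ge2$ and $m\ge6$, and every continuous payoff of polynomial growth. This includes their spread and basket options. Without the middle maturity, $\mathsf D_{\theta,\gamma}$ converges to the robust price.

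We do not claim that their reported prices are inaccurate. At $y$ standard deviations of the first log-price, $S_1$ grows only like $\exp(0.038\,y^2)$, up to lower-order factors. A training run may never sample the region responsible for the divergence.

**Remark 4.4 (two remedies).** Condition (4.1) holds for every increasing term structure if $\varsigma_t^2=\max(1,T/q)\,\sigma_t^2$.

Alternatively, keep the product of the marginals and use the exponential penalty, whose primal term is the relative entropy divided by $\gamma$. Apply Proposition 3.3 with $q=T$, for which (4.1) holds. By Jensen's inequality, the relative entropy of $\pi_n$ is at most $(q-1)\log\mathcal E(\pi_n|\theta)\le(N-1)\log n+C$. Take $n$ of order $\gamma$. For Lipschitz payoffs and the marginals of Corollary 4.1, the entropic primal value is then within $((Td-1)\log\gamma+C)/\gamma$ of $\mathsf P$ for $\gamma\ge1$.

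### 4.2. Compact support and power tails

In this subsection $\theta$ is the product of the marginals.

**Example 4.5.** Let $f_t$ be proportional to $(1-x^2)^{a_t-1}$ on $(-1,1)$, with $a_1>\dots>a_T>0$. Consecutive densities have the same mean and cross exactly twice, so $\Delta_t>0$. Assumption 2.1 holds with $\ell=(1-x^2)/4$ and $u_t\asymp(1-x^2)^{a_t}$. We find that $I_s<\infty$ if and only if
$$\sum_{t\ge s}a_t<q\,a_s. \tag{4.3}$$
For $q=2$ and $(a_1,a_2,a_3)=(4,3,2)$, the function $S_1\asymp(1-x^2)^{-1}$ is unbounded. Thus $\mathsf D^m_{\theta,\gamma}=-\infty$ for $l\ge2$ and $m\ge6$, although the densities are polynomial and $\theta$ has support $[-1,1]^3$. In particular, the limit $\gamma\to\infty$ in Theorem 3.4 of Eckstein et al. (2021) must be read with the compact parameter sets assumed in Proposition 3.7 of Eckstein and Kupper (2021).

**Example 4.6.** Let $J=(0,\infty)$ and $\Delta_t>0$ on $J$. Suppose the densities are continuous, with $f_t\asymp x^{a_t-1}$ on $(0,1]$ and $f_t\asymp x^{-a'_t-1}$ on $[1,\infty)$. Let both sequences decrease strictly, with $a_T>0$ and $a'_T>q$. Direct integration verifies Assumption 2.1 with $\ell=x/2$. The test holds if and only if both $(a_t)$ and $(a'_t)$ satisfy (4.3) for all $s<T$. In this case it involves only the critical negative and positive moments of the marginals.

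## 5. A lower bound for every reference measure

One might hope to improve the rate by a correlated or singular choice of $\theta$. This is impossible if $\theta$ has to serve all Lipschitz payoffs.

**Theorem 5.1.** *Let the marginals satisfy the conditions which Assumption 2.1 places on them, and let $\theta$ be any probability measure on $\mathbb R^N$. There are a bounded Lipschitz payoff $c$ and a constant $c_*>0$ such that*
$$\mathsf P-\mathsf P_{\theta,\gamma}\ge\mathsf P-\mathsf D_{\theta,\gamma}\ge c_*\gamma^{-1/(1+\kappa)}\qquad\text{for all }\gamma\ge1.$$

*Proof.* By (A1) and (A3), there is $y_1\in J_1$ with $f_{t,1}(y_1)>f_{1,1}(y_1)$ for all $t\ge2$. For $i\ge2$ pick any $y_i\in J_i$. Choose $\lambda\ge1$ so that $f_{t,i}(y_i)>f_{1,1}(y_1)/\lambda$ for all $t$ and all $i\ge2$.

Define a Lipschitz map $\Phi:\mathbb R^N\to\mathbb R^{N-1}$ by
$$\Phi_{1,i}(x)=x_{1,i}-y_i-\lambda(x_{1,1}-y_1)\quad(i\ge2),\qquad\Phi_{t,i}(x)=|x_{t,i}-x_{t-1,i}|\quad(t\ge2).$$
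For $\rho>0$ and $a\in(0,\rho)^{N-1}$, let
$$c(x)=-\min\big\{(\rho-|x_{1,1}-y_1|)^+,\ |\Phi(x)-a|\big\}.$$

We first show that $\mathsf P=0$ for every such $a$, provided $\rho$ is small. Define a sub-probability measure $\pi^0$ as follows. The coordinate $x_{1,1}$ follows $\mu_{1,1}$ restricted to $(y_1-\rho,y_1+\rho)$. The other initial coordinates are determined by $\Phi_{1,i}(x)=a_{1,i}$. All later increments equal $\pm a_{t,i}$, with independent fair signs. Then $\pi^0$ is a martingale measure on which $\Phi=a$.

Its marginal $\pi^0_{t,i}$ is supported within distance $(\lambda+T)\rho$ of $y_i$. Its density is at most $\sup_{|y-y_1|<\rho}f_{1,1}(y)$ if $i=1$, and at most this number divided by $\lambda$ if $i\ge2$. For small $\rho$, continuity of the densities gives $\pi^0_{t,i}\le\mu_{t,i}$ when $(t,i)\ne(1,1)$. For $(1,1)$ this holds by definition.

The difference $C_{\pi^0_{t+1,i}}-C_{\pi^0_{t,i}}$ is at most $\rho$ and vanishes outside the same neighbourhood of $y_i$. For small $\rho$ it is therefore at most $\Delta_{t,i}$. Consequently the measures $\mu_{t,i}-\pi^0_{t,i}$ have equal masses and increase in convex order in $t$. By Strassen (1965), applied to each asset, they are the marginals of a martingale measure $\pi^1$.

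Under $\pi^1$ we have $|x_{1,1}-y_1|\ge\rho$. Thus $c$ vanishes almost surely under $\pi^0+\pi^1\in\mathcal M(\check\mu)$. Since $c\le0$, this proves $\mathsf P=0$.

We now choose $a$. The Hardy–Littlewood maximal function of the finite measure $\theta\circ\Phi^{-1}$ is finite Lebesgue-almost everywhere. So there are $a\in(0,\rho)^{N-1}$ and $C<\infty$ with
$$\theta(|\Phi-a|<\varepsilon)\le C\varepsilon^{N-1}\qquad\text{for all }\varepsilon>0.$$
For $0<\varepsilon\le\rho/2$, take $h=-\varepsilon\mathbf 1_{\{|x_{1,1}-y_1|<\rho/2\}}$. Its price is $-c_4\varepsilon$, where $c_4>0$ does not depend on $\varepsilon$. Moreover $(c-h)^+\le\varepsilon\mathbf 1_{\{|\Phi-a|<\varepsilon\}}$. Hence
$$\mathsf D_{\theta,\gamma}\le-c_4\varepsilon+C\gamma^{q-1}\varepsilon^{q+N-1}.$$
Set $\varepsilon=\varepsilon_0\gamma^{-1/(1+\kappa)}$. Since $q+N-2=(q-1)(1+\kappa)$, the right-hand side equals $-\varepsilon\,(c_4-C\varepsilon_0^{q+N-2})$. A sufficiently small $\varepsilon_0$, together with (2.1), gives the theorem. ∎

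For marginals with the moments required in Theorem 3.1, every product measure which satisfies Assumption 2.1 and passes the test therefore has the best order that any reference measure can guarantee for all Lipschitz payoffs.
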